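# Universal Approximation Thresholds of Narrow ResNets: Closing the Tunnel by Resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A narrow residual network $h_l=\varepsilon h_{l-1}+\delta f_l(h_{l-1})$ with a dominant skip channel cannot enclose one class by another: the inner class escapes through a "tunnel". We ask for which skip parameters $\varepsilon$ depth can make the resulting error arbitrarily small. We consider tanh networks with bounded hidden weights and affine input and output maps, in dimension $n\ge2$, and write $\gamma$ for the resulting Lipschitz bound on $\delta f_l$. We prove that the misclassified volume can be made arbitrarily small if and only if

$$\gamma\ \ge\ \Big|\varepsilon+\tfrac12-\sqrt{2\varepsilon+\tfrac14}\,\Big| .$$

The same inequality characterizes $L^p$ universality. It says that a layer can reach a quadratic Poincaré resonance, and it can hold even when all layers are uniform contractions. A second sharp threshold, $\gamma\ge\min\{\varepsilon,|1-\varepsilon|\}$, characterizes the uniform approximation of all neural ODE flows.

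## 1 Introduction

Networks whose width equals the input dimension must obtain their expressivity from depth. If their layers are invertible, topology limits what depth can achieve [7, 10]. Kuehn, Kuntz and Wöhrer [11] study this limitation for residual networks (ResNets)

$$h_l=\varepsilon h_{l-1}+\delta f_l(h_{l-1}),\qquad l=1,\dots,L,$$

with skip parameter $\varepsilon>0$ and residual parameter $\delta>0$. Let $K_f$ be a Lipschitz bound for the $f_l$ and let $\alpha=\delta/\varepsilon$. They show that the network has no critical points if $\alpha K_f<1$ [11, Theorem 3.10]. On the circle dataset, the region assigned to the inner class must then reach the boundary of the domain. They call this the tunnel effect.

A tunnel of very small volume does little harm, and for $\varepsilon=1$ depth can make its volume arbitrarily small [12]. For $\varepsilon\ne1$, the contribution of layer $l$ carries a factor $\varepsilon^{L-l}$ [11, Remark 4.11], and the experiments in [11, Section 5.1] indicate that the ratio $\alpha$ alone does not determine expressivity. This suggests the following question.

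> For which values of $\varepsilon$ and $\delta$ can depth close the tunnel, in the sense that the misclassified volume tends to zero?

### Expressivity Depending on the Skip Parameter

Let $\gamma=\delta K_f$ and suppose that $\gamma<\varepsilon$. Each layer stretches lengths by factors between $\varepsilon-\gamma$ and $\varepsilon+\gamma$. One might expect that depth helps only if this interval contains $1$, since otherwise the hidden states collapse or spread exponentially. The actual condition is weaker.

Suppose one coordinate $x$ contracts at rate $\varepsilon+\gamma$ and another coordinate $y$ at rate $\varepsilon-\gamma$. A term $x^2$ added to $y$ in layer $l$ has relative size $\big((\varepsilon+\gamma)^2/(\varepsilon-\gamma)\big)^l$. It stops decaying at the resonance $(\varepsilon+\gamma)^2=\varepsilon-\gamma$. We prove that this resonance, and its counterpart for $\varepsilon>1$, is the exact threshold. Set

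$$\gamma_1(\varepsilon)=\Big|\varepsilon+\tfrac12-\sqrt{2\varepsilon+\tfrac14}\,\Big|,\qquad \gamma_2(\varepsilon)=\min\{\varepsilon,|1-\varepsilon|\}.\tag{1.1}$$

For tanh networks in dimension $n\ge 2$ there are three regimes.

- *$\gamma<\gamma_1$:* A fixed volume of the circle dataset is misclassified, whatever the depth and the number of neurons in the residual branches.
- *$\gamma_1\le\gamma<\gamma_2$:* The networks are $L^p$-universal. They uniformly approximate all volume-preserving flows on compact sets, but not all flows.
- *$\gamma\ge\gamma_2$:* The networks uniformly approximate all flows on compact sets.

Two neurons per layer suffice for the positive statements. Since $\gamma_1(\varepsilon)<\varepsilon$, the first transition lies strictly inside the regime $\alpha K_f<1$, so the criterion based on critical points cannot detect it.

### Related Work

For $\varepsilon=1$, $L^p$ universality without augmentation is due to Lin and Jegelka [13] for ReLU. Li, Lin and Shen [12] prove it for flows with a class of activations that includes tanh. Zhou, Zhou and Yang [19] determine the minimal $L^p$ width for blocks with one ReLU-like neuron. Cai and Tai [5] characterize the nonlinear fields that, together with all affine fields, generate all flows. In these settings, a contraction of the state can always be undone by later layers. Our question concerns the situation where it cannot.

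Scaled skip connections were examined by He et al. [9] with regard to training. Ren and Lim [15] study linking obstructions for narrow networks. Sonoda et al. [16] derive saturation in depth from equicontinuity of the hidden maps. Our results show that equicontinuity does not prevent universality once the output may be rescaled.

Several of our tools are borrowed. Lemma 3.2 is a version of the non-stationary linearization estimate for bunched contractions [1, 8, 18]. The generation of vector fields from shears is due to Andersén and Lempert [3, 4], and Lie brackets have been used for deep networks in [2, 6]. Rescaled long compositions are used for approximation by Turaev [17]. The final $L^p$ construction follows the coding idea of Park et al. [14]. To our knowledge, the two thresholds are new, as are the normal form for arbitrary input maps and the resonant layer used to prove them.

### Structure of the Paper

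Section 2 defines the networks and states the results. Section 3 proves the obstructions below the thresholds, and Section 4 gives the constructions at and above them. Section 5 contains examples. Two proofs that use only standard arguments are given in Appendix A.

## 2 Thresholds for Residual Neural Networks

Section 2.1 fixes the architecture and the parameter bounds. Section 2.2 states the two main theorems.

### 2.1 Residual Neural Networks with Bounded Weights

Throughout, $n\ge2$ is both the input and the hidden dimension. We write $|\cdot|$ for the max-norm, $\|\cdot\|$ for the induced norms of linear and bilinear maps, and $Q_R=[-R,R]^n$.

**Definition 2.1 (Admissible Networks).** Fix $\varepsilon,\delta,\omega,\tilde\omega>0$ and $\beta\in(0,\infty]$. An *admissible layer* with $m$ neurons is a map

$$F(h)=\varepsilon h+\delta\big(\widetilde W\tanh(Wh+b)+\tilde b\big),$$

where $W\in\mathbb R^{m\times n}$, $\widetilde W\in\mathbb R^{n\times m}$, $\|W\|\le\omega$, $\|\widetilde W\|\le\tilde\omega$ and $|b|,|\tilde b|\le\beta$. The class $\mathcal N(n_{\rm out})$ consists of all maps

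$$\Phi=\tilde\lambda\circ F_L\circ\dots\circ F_1\circ\lambda$$

with admissible layers $F_l$ and arbitrary affine maps $\lambda:\mathbb R^n\to\mathbb R^n$ and $\tilde\lambda:\mathbb R^n\to\mathbb R^{n_{\rm out}}$. The depth and the numbers of neurons are unrestricted. We set $\gamma=\delta\omega\tilde\omega$.

After rescaling the hidden state by $\omega$, the admissible layers take the form

$$F(h)=\varepsilon h+V\tanh(Wh+b)+c,\qquad \|W\|\le1,\quad\|V\|\le\gamma,$$

with $b$ and $c$ in fixed neighborhoods of zero. We use this form from now on. With $M=2\gamma$, it gives

$$\|DF-\varepsilon I\|\le\gamma,\qquad \|D^2F\|\le M,\qquad |F(h)-F(h')-\varepsilon(h-h')|\le M.\tag{2.1}$$

**Definition 2.2 (Circle Problem).** Let $\mathcal K\subset\mathbb R^n$ be compact, and let $E$ be an open Euclidean ball with $\overline E\subset\operatorname{int}\mathcal K$. The *misclassified set* of $\Phi\in\mathcal N(1)$ is

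$$\operatorname{Err}(\Phi)=\{x\in E:\Phi(x)\ge0\}\cup\{x\in\mathcal K\setminus E:\Phi(x)<0\}.$$

A *flow map* is the time-one map of a smooth, time-dependent, compactly supported vector field on $\mathbb R^n$. By cutting off and smoothing the field, every time-$T$ map of a non-augmented neural ODE is a locally uniform limit of flow maps.

### 2.2 Main Results

**Theorem 2.3 (Resonance Threshold).** *Let $\mathcal K$ and $E$ be as in Definition 2.2, let $1\le p<\infty$, and let $1\le n_{\rm out}\le n$. The following are equivalent.*

- *(a) $\gamma\ge\gamma_1(\varepsilon)$.*
- *(b) $\inf_{\Phi\in\mathcal N(1)}\operatorname{vol}\operatorname{Err}(\Phi)=0$.*
- *(c) $\mathcal N(n_{\rm out})$ is dense in $L^p(\mathcal K,\mathbb R^{n_{\rm out}})$.*
- *(d) Every smooth diffeomorphism of $\mathbb R^n$ with Jacobian determinant $1$ is a locally uniform limit of networks in $\mathcal N(n)$.*
- *(e) For every flow map $\varphi$, the map $(\varphi_1,\dots,\varphi_{n-1})$ is a locally uniform limit of networks in $\mathcal N(n-1)$.*

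**Theorem 2.4 (Volume Threshold).** *Every flow map is a locally uniform limit of networks in $\mathcal N(n)$ if and only if $\gamma\ge\gamma_2(\varepsilon)$.*

It is convenient to describe $\gamma_1$ through the positive solution $a$ of $a+a^2=2\varepsilon$. Then $\gamma_1=|a-\varepsilon|$ and

$$\{\varepsilon-\gamma_1,\ \varepsilon+\gamma_1\}=\{a,\ a^2\}.\tag{2.2}$$

For $\varepsilon\neq1$, both $a$ and $a^2$ are positive and lie on the same side of $1$ as $\varepsilon$. Hence $0<\gamma_1<\gamma_2$. For $\varepsilon=1$ both thresholds vanish.

**Remark 2.5.** Our constructions use at most two neurons per layer, a small multiple of the identity as $\lambda$, and large output weights. In (b) only the sign of $\Phi$ matters, so the output can be scaled down. Thus (a) and (b) remain equivalent if the parameters of $\lambda$ and $\tilde\lambda$ are also subject to any fixed positive bound.

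## 3 Case of Small $\gamma$: The Tunnel Stays Open

Section 3.1 shows that long compositions of contractions form precompact families after rescaling. Section 3.2 turns this into a normal form for whole networks. We deduce the obstruction for $\gamma<\gamma_1$ in Section 3.3 and the one for $\gamma<\gamma_2$ in Section 3.4. The arguments apply to all $C^2$ layers satisfying (2.1) for some fixed $M$.

### 3.1 Compositions of Contractions

For constants $0<\mu\le\kappa\le\Lambda<1$, let $\mathcal C$ be the set of $C^2$ diffeomorphisms $F$ of $\mathbb R^n$ with

$$\|DF\|\le\Lambda,\quad\|(DF)^{-1}\|\le\mu^{-1},\quad\|D^2F\|\le M,\quad|F(h)-F(h')-\kappa(h-h')|\le M.$$

This set contains the *trivial layer* $\kappa\,\mathrm{id}$.

Assume $\gamma<\gamma_2(\varepsilon)$. Since $\gamma<\varepsilon$, admissible layers are diffeomorphisms by the contraction principle. The bounds (2.1) give the following.

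- If $\varepsilon<1$, admissible layers lie in $\mathcal C$ with $(\mu,\kappa,\Lambda)=(\varepsilon-\gamma,\ \varepsilon,\ \varepsilon+\gamma)$.
- If $\varepsilon>1$, their inverses lie in $\mathcal C$ with $(\mu,\kappa,\Lambda)=\big(\frac1{\varepsilon+\gamma},\frac1\varepsilon,\frac1{\varepsilon-\gamma}\big)$.

If $\gamma<\gamma_1$, then $\varepsilon\pm\gamma$ lie strictly between $a$ and $a^2$ by (2.2). In both cases this yields the *bunching condition*

$$\Lambda^2<\mu.\tag{3.1}$$

We call a family of homeomorphisms of $\mathbb R^n$ fixing the origin *precompact* if the maps and their inverses are equicontinuous on every cube. By the Arzelà–Ascoli theorem, every sequence in such a family has a subsequence converging locally uniformly to a homeomorphism. Taking inverses, or composing two precompact families, preserves precompactness.

In the next two lemmas, $G=F_L\circ\dots\circ F_1$ ranges over all finite compositions of maps in $\mathcal C$, and $h$ ranges over $\mathbb R^n$. We write $G_l=F_l\circ\dots\circ F_1$.

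**Lemma 3.1 (Rescaling the Input).** *The maps $\phi(w)=G(h+\kappa^{-L}w)-G(h)$ form a precompact family.*

*Proof.* Put $M'=M/(1-\kappa)$. By induction,

$$|G_l(u)-G_l(u')-\kappa^l(u-u')|\le M'.$$

Apply this to the first $L-j$ layers, and the Lipschitz bounds to the last $j$ layers. We obtain

$$\mu^j\big(\kappa^{-j}|w-w'|-M'\big)\le|\phi(w)-\phi(w')|\le\Lambda^j\big(\kappa^{-j}|w-w'|+M'\big).$$

This holds for every $j\ge0$, because prepending trivial layers and adjusting $h$ does not change $\phi$.

If $|w-w'|\le\kappa^j$, the upper bound is at most $\Lambda^j(1+M')$. This proves equicontinuity. Given $\eta>0$, choose $j$ with $\kappa^{-j}\eta\ge M'+1$. Then $|w-w'|\ge\eta$ implies $|\phi(w)-\phi(w')|\ge\mu^j$, which proves equicontinuity of the inverses. ∎

**Lemma 3.2 (Rescaling the Output).** *Assume (3.1) and put $C_0=M/(\mu-\Lambda^2)$. The maps*

$$\chi(w)=DG(h)^{-1}\big(G(h+w)-G(h)\big)$$

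*satisfy $\|D\chi(w)^{\pm1}\|\le e^{C_0|w|}$ and form a precompact family.*

*Proof.* The chain rule gives

$$(DG)^{-1}D^2G[v,v']=\sum_{l=1}^L(DG_l)^{-1}D^2F_l[DG_{l-1}v,\,DG_{l-1}v'].$$

This bilinear map has norm at most $M\sum_{l\ge1}\mu^{-l}\Lambda^{2l-2}=C_0$. Hence $J(t)=D\chi(tw)$ satisfies $J(0)=I$ and $\|J'\|\le C_0|w|\,\|J\|$. Gronwall's inequality yields

$$\|D\chi(w)-I\|\le e^{C_0|w|}-1.$$

This bounds $D\chi(w)$. Exchanging $h$ and $h+w$ bounds its inverse.

It remains to show that the maps $\chi^{-1}$ are uniformly bounded on cubes, since their derivatives are then uniformly bounded on cubes too. Let $r=\log(3/2)/C_0$. On $Q_r$, the map $\chi-\mathrm{id}$ is $\frac12$-Lipschitz, so $\chi(Q_r)\supset Q_{r/2}$ by the contraction principle. As $\chi$ is injective,

$$|w|>r\ \Longrightarrow\ |\chi(w)|>r/2.\tag{3.2}$$

Fix $j\ge0$. Appending trivial layers does not change $\chi$, so we may assume $L\ge j$. Then

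$$\chi(w)=DG_j(h)^{-1}\,\tilde\chi\big(G_j(h+w)-G_j(h)\big),$$

where $\tilde\chi$ is the member of the family associated with the last $L-j$ layers and the point $G_j(h)$. If $|w|>r\mu^{-j}$, the argument of $\tilde\chi$ has norm greater than $r$. By (3.2), $|\chi(w)|>\Lambda^{-j}r/2$. Since $j$ is arbitrary, this gives the required bound. ∎

### 3.2 A Normal Form

The input map may be arbitrarily large or ill-conditioned. We handle this by splitting the network at the layer where the least stretched input direction has unit scale.

Let $\lambda$ be invertible and affine, with linear part $A$, and let $G$ be a composition of maps in $\mathcal C$. Prepending a trivial layer and dividing $\lambda$ by $\kappa$ leaves $G\circ\lambda$ unchanged. Appending a trivial layer multiplies it by a scalar, which the output map can absorb. After such *padding*, there is an index $l\le L$ for which $B=\kappa^{-l}A^{-1}$ satisfies $1\le\|B\|\le\kappa^{-1}$. Writing $G=G'\circ G_l$, we obtain

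$$G(\lambda(x+Bw))=G'\big(G_l(\lambda(x))+\phi_x(w)\big),\tag{3.3}$$

with $\phi_x$ in the family of Lemma 3.1.

**Proposition 3.3 (Normal Form below the Resonance).** *Let $\gamma<\gamma_1(\varepsilon)$. There are a precompact family $\mathcal H$ and constants $C_R$, $R>0$, with the following property. For every $T=F_L\circ\dots\circ F_1\circ\lambda$ with admissible layers and invertible $\lambda$, there is a measurable map $B:\mathbb R^n\to GL_n(\mathbb R)$ such that, for all $x$:*

- *(i) $1\le\|B(x)\|\le\mu^{-1}$.*
- *(ii) $T(x+B(x)w)=T(x)+A_x\psi_x(w)$ for all $w$, with some $A_x\in GL_n(\mathbb R)$ and $\psi_x\in\mathcal H$.*
- *(iii) If $y\in x+B(x)Q_R$, then $\|(B(x)^{-1}B(y))^{\pm1}\|\le C_R$.*

*Proof.* For $\varepsilon<1$, take the constant matrix $B$ from (3.3) and apply Lemma 3.2 to $G'$. This gives (ii) with $\psi_x=\chi\circ\phi_x$. Properties (i) and (iii) are immediate.

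Let $\varepsilon>1$. Put $T_l=F_l\circ\dots\circ F_1\circ\lambda$ and $B_l(x)=DT_l(x)^{-1}$. Then

$$\mu\|B_l(x)\|\le\|B_{l+1}(x)\|\le\Lambda\|B_l(x)\|.\tag{3.4}$$

By padding with layers $\varepsilon\,\mathrm{id}$, we may assume $\|B_0\|\ge1>\|B_L(x)\|$ for all $x$. Let $l(x)$ be the last index with $\|B_l(x)\|\ge1$, and set $B(x)=B_{l(x)}(x)$. This map is measurable and satisfies (i).

Fix $x$ and write $l=l(x)$. Lemma 3.2, applied to the inverse of the first $l$ layers, gives

$$T_l^{-1}(T_l(x)+v)=x+B(x)\chi(v).\tag{3.5}$$

Lemma 3.1, applied to the inverse of the remaining layers, gives

$$(F_L\circ\dots\circ F_{l+1})(T_l(x)+v)=T(x)+\varepsilon^{L-l}\phi^{-1}(v).$$

Together these prove (ii) with $\psi_x=\phi^{-1}\circ\chi^{-1}$.

For (iii), let $y=x+B(x)w$ with $|w|\le R$. All bounds below depend only on $R$ and the fixed constants. The vector $v=\chi^{-1}(w)$ is bounded, and differentiating (3.5) gives $B_l(y)=B(x)D\chi(v)$. By Lemma 3.2, $B(x)^{-1}B_l(y)$ and its inverse are bounded. In particular, $\|B_l(y)\|$ is bounded above and away from zero. By (3.4), $|l(y)-l|$ is bounded. So $B_l(y)^{-1}B(y)$ is a product of boundedly many layer Jacobians or their inverses, and (iii) follows. ∎

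### 3.3 Persistence of the Tunnel

**Theorem 3.4 (Error Bound Independent of Depth).** *If $\gamma<\gamma_1(\varepsilon)$, there is $c>0$ such that $\operatorname{vol}\operatorname{Err}(\Phi)\ge c$ for all $\Phi\in\mathcal N(1)$.*

*Proof.* It suffices to treat invertible $\lambda$. Indeed, the sets $\{\Phi+\eta<0\}$ increase to $\{\Phi<0\}$ as $\eta\downarrow0$, and $\{\Phi=-\eta\}$ is a null set for all but countably many $\eta$. For such $\eta$, dominated convergence shows that a small perturbation of $\lambda$ changes the error of $\Phi+\eta$ only slightly.

Suppose the claim fails. Choose networks $\Phi_k$ with invertible input maps and $\sum_k\operatorname{vol}\operatorname{Err}(\Phi_k)<\infty$. Let $B_k$ be given by Proposition 3.3.

*Step 1: choice of a base point.* Define

$$m_{k,R}(x)=\operatorname{vol}\{w\in Q_R:\ x+B_k(x)w\in\operatorname{Err}(\Phi_k)\}=\int_{\operatorname{Err}(\Phi_k)}\frac{\mathbf 1[y\in x+B_k(x)Q_R]}{|\det B_k(x)|}\,dy.$$

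Where the integrand is nonzero, (iii) gives $x\in y+B_k(y)Q_{C_RR}$ and $|\det B_k(y)|\le C_R^n|\det B_k(x)|$. By Fubini's theorem,

$$\int_{\mathbb R^n} m_{k,R}(x)\,dx\le(2C_R^2R)^n\operatorname{vol}\operatorname{Err}(\Phi_k).$$

The right side is summable in $k$. Hence, for almost every $x$, we have $m_{k,R}(x)\to0$ for all $R\in\mathbb N$. Fix such an $x\in E$.

*Step 2: passage to the limit.* By (ii),

$$\Phi_k(x+B_k(x)w)=\ell_k(\psi_k(w)),$$

with $\ell_k$ affine and $\psi_k\in\mathcal H$. For large $k$ we have $\ell_k\not\equiv0$, since the zero function misclassifies $E$. Multiply $\Phi_k$ by a positive number so that the coefficient vector of $\ell_k$, including its constant term, has norm one.

Along a subsequence, $B_k(x)\to B\ne0$, $\ell_k\to\ell\not\equiv0$, and $\psi_k\to\psi$ locally uniformly, where $\psi$ is a homeomorphism. The matrix $B$ may be singular. Put $u=\ell\circ\psi$, $\pi(w)=x+Bw$, and

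$$U_-=\pi^{-1}(E),\qquad Z=\pi^{-1}(\partial E),\qquad U_+=\pi^{-1}(\operatorname{int}\mathcal K\setminus\overline E).$$

These sets are nonempty because $x\in E$ and $B\ne0$.

If $u(w)>0$ at some $w\in U_-$, then $x+B_k(x)w'$ is misclassified for all large $k$ and all $w'$ in a fixed neighborhood of $w$. This contradicts Step 1. So $u\le0$ on $U_-$, and likewise $u\ge0$ on $U_+$. As $\ell\not\equiv 0$, it follows that $\ell$ is nonconstant. Thus $u$ is an open map, and both inequalities are strict.

*Step 3: topology.* Each $w\in Z$ is a limit of points $tw$ from $U_-$ as $t\uparrow1$ and from $U_+$ as $t\downarrow1$. Therefore

$$Z=\{u=0\}\cap\pi^{-1}(\operatorname{int}\mathcal K).$$

So $Z$ is both open and closed in $\{u=0\}$. The latter set is homeomorphic to $\mathbb R^{n-1}$, so $Z$ equals it and is contractible. But $Z$ is homeomorphic to $S^{r-1}\times\mathbb R^{n-r}$ with $r=\operatorname{rank}B\ge1$, which is not contractible. ∎

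### 3.4 A Volume Obstruction

**Theorem 3.5 (A Flow That Cannot Be Approximated).** *If $\gamma<\gamma_2(\varepsilon)$, some flow map is not a locally uniform limit of networks in $\mathcal N(n)$.*

*Proof.* Let $T=\tilde\lambda\circ G\circ\lambda$, where $G$ is a composition of maps in $\mathcal C$ and both affine maps are invertible. Define the measure $\nu(S)=\operatorname{vol}T(S)$. We claim that, for a constant $C$ independent of $T$,

$$\nu(v+Q_1)\le C\,\nu(Q_2)\qquad\text{for some }v\text{ with }|v|=4.\tag{3.6}$$

Use the factorization (3.3). For $F\in\mathcal C$, the function $\log|\det DF|$ has Lipschitz constant at most $nM/\mu$. Summing over layers, $\log|\det DG'|$ has Lipschitz constant at most $nM/(\mu(1-\Lambda))$. By Lemma 3.1, $\phi_x(Q_5)$ lies in a fixed cube and $\phi_x(Q_{\kappa/2})$ contains a fixed cube. Hence

$$\nu(x+BQ_5)\le C\,\nu(x+U)\quad\text{for all }x,\qquad\text{where } U=BQ_{\kappa/2}\subset Q_{1/2}.$$

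Since $\|B\|\ge1$, there is $v\in BQ_4$ with $|v|=4$. Then $\nu(x+v+U)\le C\nu(x+U)$. Integrate over $x\in Q_{3/2}$. The left side gives at least $\operatorname{vol}(U)\,\nu(v+Q_1)$, and the right side at most $C\operatorname{vol}(U)\,\nu(Q_2)$. This proves (3.6).

Choose $0<\eta<\frac12$ with $C(4\eta)^n<1$. Let $\varphi$ be a flow map that is the identity outside $Q_3$ and sends $Q_2$ into $Q_\eta$. Suppose $|T-\varphi|\le\eta$ on $Q_5$. Then $\nu(Q_2)\le(4\eta)^n$. By Brouwer's fixed point theorem, $T(v+Q_1)\supset v+Q_{1/2}$, so $\nu(v+Q_1)\ge1$. This contradicts (3.6).

Every network in $\mathcal N(n)$ is a locally uniform limit of networks with invertible affine maps. For $\varepsilon<1$ these have the form $T$, so $\varphi$ cannot be approximated.

For $\varepsilon>1$, their inverses have the form $T$. Suppose invertible networks $\Phi_k$ converge locally uniformly to the flow map $\varphi^{-1}$. On $\partial Q_6$ they converge to the identity, so $\Phi_k(Q_6)\supset Q_5$ for large $k$ by degree theory. Then $\Phi_k^{-1}\to\varphi$ uniformly on $Q_5$, which we have just excluded. ∎

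## 4 Case of Large $\gamma$: Closing the Tunnel by Resonance

Section 4.1 sets up a way to compose networks that act at very small scales. Section 4.2 obtains a quadratic shear from the resonance. Sections 4.3 and 4.4 complete the proofs of the main theorems.

### 4.1 Realizable Maps

A *block* is a composition of admissible layers with at most two neurons each.

**Definition 4.1 (Realizable Map).** Let $U\subset\mathbb R^n$ be open. A continuous map $T:U\to\mathbb R^n$ is *realizable* if for every small $s>0$ there are a block $G_s$ and scales $s_{\rm in},s_{\rm out}>0$ such that

$$s_{\rm out}^{-1}\,G_s(s_{\rm in}z)\to T(z)\qquad\text{locally uniformly on }U\text{ as }s\to0.$$

We require $s_{\rm out}\le s_{\rm in}=s$ if $\varepsilon\le1$, and $s_{\rm in}\le s_{\rm out}=s$ if $\varepsilon>1$.

Every realizable map is a locally uniform limit of networks. The condition on the scales lets us concatenate blocks without an affine map between them.

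Let $\mathcal V$ be the set of polynomial vector fields whose time-$t$ maps, on their maximal domains, are realizable for all $t\ge0$. Put $\mathcal L=\mathcal V\cap(-\mathcal V)$.

**Lemma 4.2 (Closure Properties).** *For all $\varepsilon,\gamma>0$ the following hold.*

- *(a) Compositions and locally uniform limits of realizable maps are realizable. So are affine maps with positive determinant.*
- *(b) Let $X$ be a polynomial field. If there are realizable maps $T_t=\mathrm{id}+tX+o(t)$, locally uniformly as $t\downarrow0$, then $X\in\mathcal V$.*
- *(c) $\mathcal V$ is a convex cone containing the affine fields. It is closed under limits of bounded degree and under conjugation by realizable polynomial automorphisms with realizable inverse. The space $\mathcal L$ is a Lie algebra.*

The proof is given in Appendix A.1.

We use the following bookkeeping for long blocks. Suppose that $F_1,\dots,F_L$ fix the origin and, in some fixed linear coordinates, have positive diagonal derivatives there. Set

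$$S_l=s_{\rm in}DF_l(0)\cdots DF_1(0),\qquad \widehat F_l=S_l^{-1}\circ F_l\circ S_{l-1}.$$

If $S_L=s_{\rm out}I$, the rescaled block in Definition 4.1 equals $\widehat F_L\circ\dots\circ\widehat F_1$.

Call a layer *split* if it maps each coordinate hyperplane into itself. By (2.1), its $i$-th component is then $h_i(d_i+O(|h|))$, where $d_i$ is the $i$-th diagonal entry of its derivative at zero. If the $d_i$ are bounded away from zero, it follows that $\widehat F_l=\mathrm{id}+O(\|S_{l-1}\|)$ on bounded sets. Summing a geometric series gives the following fact.

> **(S)** Consider consecutive split layers whose entries $d_i$ all lie in a fixed compact subset of $(0,1)$, or all in a fixed compact subset of $(1,\infty)$. If $\|S_l\|\le s$ along these layers, the composition of their $\widehat F_l$ is $\mathrm{id}+O(s)$ on bounded sets, uniformly in the number of layers.

### 4.2 The Resonant Layer

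At $\gamma=\gamma_1$, the whole weight budget is needed to reach the eigenvalues $a$ and $a^2$. We therefore generate the quadratic term with the biases. A bias of size $s$ creates a quadratic coefficient of order $s$ but moves the eigenvalues only by order $s^2$. On inputs of size $s$, the accumulated nonlinear effect is then of order one.

**Proposition 4.3 (Quadratic Shear).** *If $\gamma\ge\gamma_1(\varepsilon)$, then $z_1^2e_2\in\mathcal L$. If $\varepsilon=1$, then also $z_1^2e_1\in\mathcal L$.*

*Proof.* For $\varepsilon=1$, fix a small $b>0$ and consider the layers

$$h\mapsto h\pm\tfrac\gamma2\big(\tanh(b+h_1)+\tanh(b-h_1)-2\tanh b\big)e_i .$$

In the variable $z=h/s$, these are Euler steps of size $s$ for the fields $\pm\frac\gamma2\tanh''(b)z_1^2e_i$, up to $O(s^3)$. Iterating $\lfloor t/s\rfloor$ times realizes their time-$t$ maps. This proves both claims for $\varepsilon=1$.

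Now let $\varepsilon\ne1$ and put $g=a-\varepsilon$. Then $0<|g|\le\gamma$, $|g|<\varepsilon$ and $\varepsilon-g=a^2$. The sign of $g$ is that of $1-\varepsilon$.

*Step 1: the layers.* For small $s>0$, let $g_s=g\tanh'(s)$ and define

$$
\begin{aligned}
P(h)&=\varepsilon h+g\big(\tanh(h_2+s)-\tanh s\big)e_1+g\big(\tanh(h_1-s)+\tanh s\big)e_2,\\
R_2(h)&=\varepsilon h-g_s\tanh(h_2)e_1-g_s\tanh(h_1)e_2,\\
R_i(h)&=\varepsilon h-(g_s^2/\varepsilon)\tanh(h_i)e_i,\qquad 3\le i\le n .
\end{aligned}
$$

These layers are admissible and fix the origin. We work in the coordinates $(x,y,h_3,\dots,h_n)$ given by $h_1=x+y$ and $h_2=x-y$. Since tanh is odd, $R_2,\dots,R_n$ are split in these coordinates.

Put $a_1=\varepsilon+g_s$ and $a_2=\varepsilon-g_s$. Then

$$DP(0)=\operatorname{diag}(a_1,a_2,\varepsilon,\dots,\varepsilon),\qquad DR_2(0)=\operatorname{diag}(a_2,a_1,\varepsilon,\dots,\varepsilon).$$

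For $i\ge3$, the matrix $DR_i(0)$ has $i$-th diagonal entry $a_1a_2/\varepsilon$ and all other diagonal entries $\varepsilon$. The product of these $n$ matrices is the scalar matrix $a_1a_2\varepsilon^{n-2}I$. All their diagonal entries lie between $a$ and $a^2$, since $a_1a_2/\varepsilon$ is the harmonic mean of $a_1$ and $a_2$.

The block $G_s$ applies each of $P,R_2,\dots,R_n$ exactly $N$ times in succession. We use this order if $\varepsilon<1$ and the reverse order if $\varepsilon>1$. The integer $N=N(s)$ is chosen in Step 3. The derivative $DG_s(0)$ is scalar, so we can choose $s_{\rm in}$ and $s_{\rm out}$ as in Definition 4.1 with $S_L=s_{\rm out}I$. By (S), the layers $R_i$ together contribute $\mathrm{id}+O(s)$.

*Step 2: one resonant step.* Let $q=\frac g2\tanh''(s)$. Taylor expansion shows that $P$ acts by

$$x\mapsto a_1x-2qxy+O(|(x,y)|^3),\qquad y\mapsto a_2y+q(x^2+y^2)+O(|(x,y)|^3),\tag{4.1}$$

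uniformly in $s$. It acts linearly on the other coordinates. From $\tanh'(s)=1-s^2+O(s^4)$ we get

$$q=-gs+O(s^3),\qquad a_2-a_1^2=g(1+2a)s^2+O(s^4).\tag{4.2}$$

Hence, for small $s$, the ratio $\rho=a_1^2/a_2$ is less than $1$ if $\varepsilon<1$ and greater than $1$ if $\varepsilon>1$.

Just before a copy of $P$, the first two entries of $S_{l-1}$ are $\xi=sa_1^j$ and $\eta=sa_2^j$. Here $j=0,\dots,N-1$ if $\varepsilon<1$, and $j=-N,\dots,-1$ if $\varepsilon>1$. With $\theta=\min\{a,1/a\}<1$, both cases give

$$\eta\le\xi\le s\theta^{|j|},\qquad \xi^2/\eta=s\rho^j\le s.$$

Substitute $(x,y)=(\xi X,\eta Y)$ in (4.1), and divide the two components by $a_1\xi$ and $a_2\eta$. The error in the first component is $O(\xi)$. The error in the second is $O(\eta+\xi^3/\eta)=O(\xi)$. So, on bounded sets, the normalized layer is

$$(X,Y)\mapsto(X,\ Y+c_jX^2)+O(s\theta^{|j|}),\qquad c_j=\frac{qs}{a_2}\rho^j.\tag{4.3}$$

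*Step 3: accumulation.* The $c_j$ all have the same sign. For fixed $s$, their sum tends to $\pm qs/(a_2-a_1^2)$ as $N\to\infty$, with the upper sign for $\varepsilon<1$. Choose $N(s)$ so that the sum is within $s$ of this value. By (4.2),

$$\sum_jc_j\ \longrightarrow\ c_*=\mp\frac1{1+2a}\ne0\qquad\text{as }s\to0.$$

In particular, $\sum_j|c_j|\le1$ for small $s$.

The errors in (4.3) sum to $O(s)$. By induction, for small $s$, an orbit starting with $|X|,|Y|\le R$ stays in the bounded region $|X|\le R+1$, $|Y|\le R+1+(R+1)^2$. Thus (4.3) applies at every step, and $X$ changes by $O(s)$ in total. The rescaled block therefore converges locally uniformly to the map $(X,Y)\mapsto(X,Y+c_*X^2)$ that fixes the other coordinates.

This map is linearly conjugate to $z\mapsto z+tz_1^2e_2$ for every $t\neq0$. These shears commute with the reflection $z_1\mapsto-z_1$, so the conjugating matrix can be chosen with positive determinant. By Lemma 4.2(a) they are all realizable, that is, $z_1^2e_2\in\mathcal L$. ∎

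### 4.3 From One Shear to Universality

The next lemma is a real version of the Andersén–Lempert argument [3, 4]. We prove it in Appendix A.2.

**Lemma 4.4 (Generation of Vector Fields).** *Suppose $z_1^2e_2\in\mathcal L$. Then every smooth diffeomorphism of $\mathbb R^n$ with Jacobian determinant $1$ is realizable. If also $z_1^2e_1\in\mathcal L$, then every flow map is realizable.*

*Proof of Theorem 2.3.* Theorem 3.4 gives (b)⇒(a). Proposition 4.3 and Lemma 4.4 give (a)⇒(d).

*(a)⇒(c).* It suffices to treat $n_{\rm out}=n$. By a *shear* we mean a map that adds to some coordinates a continuous function of the others. Shears are limits of smooth shears, which have Jacobian determinant $1$. Coordinate projections are limits of matrices with positive determinant. So both are realizable.

By density, we may assume that the target takes constant values $y^j\in\mathbb R^n$ on the cells of a finite cubical grid covering $\mathcal K$, with distinct first coordinates $y^j_1$. Let $C_j$ be slightly smaller concentric closed cubes, and write $z=(z',z_n)$. Choose continuous functions as follows.

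- The function $u:\mathbb R^{n-1}\to\mathbb R$ is constant over each column of the cubes $C_j$. Its values are so far apart that $t=z_n+u(z')$ maps the $C_j$ to disjoint intervals $I_j$.
- The function $v:\mathbb R\to\mathbb R^{n-1}$ equals $(y^j_1,\dots,y^j_{n-1})$ on $I_j$.
- The function $w:\mathbb R\to\mathbb R$ satisfies $w(y^j_1)=y^j_n$.

We can take $v$ and $w$ bounded by $\max_j|y^j|$. The composition

$$z\mapsto(z',t)\mapsto(0,t)\mapsto(v(t),t)\mapsto(v(t),0)\mapsto\big(v(t),w(v_1(t))\big)\tag{4.4}$$

of shears and projections is realizable. It equals $y^j$ on $C_j$ and is bounded by $\max_j|y^j|$. As the $C_j$ fill their cells, it converges to the target in $L^p$.

*(c)⇒(b).* Approximate $\Psi=1-2\cdot\mathbf 1_E$ in one output component and use $\operatorname{vol}\operatorname{Err}(\Phi)\le\|\Phi-\Psi\|_{L^p(\mathcal K)}^p$.

*(d)⇒(e).* For a flow map $\varphi$, define

$$\tau(y)=\Big(y',\ \int_0^{y_n}\det D(\varphi^{-1})(y',t)\,dt\Big).$$

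The integrand is positive and equals $1$ outside a compact set, so $\tau$ is a diffeomorphism. The map $\tau\circ\varphi$ has Jacobian determinant $1$ and the same first $n-1$ components as $\varphi$.

*(e)⇒(b).* Smooth shears and positive diagonal matrices agree with flow maps on any given compact set. Hence (4.4) is a locally uniform limit of flow maps, and first components of flow maps are dense in $L^p(\mathcal K)$. By (e), so is $\mathcal N(1)$, and (b) follows as above. ∎

### 4.4 Changing Volume

*Proof of Theorem 2.4.* Necessity is Theorem 3.5. Let $\gamma\ge\gamma_2(\varepsilon)$. Then $\gamma\ge\gamma_1(\varepsilon)$, so by Proposition 4.3 and Lemma 4.4 it remains to show $z_1^2e_1\in\mathcal L$ when $\varepsilon\ne1$. We first show that $\mathcal V$ contains $\varsigma z_1^3e_1$ for at least one sign $\varsigma$.

*Case $|1-\varepsilon|\le\gamma$.* Fix $k\in\mathbb N$ with $|\varepsilon^{1+1/k}-\varepsilon|\le\gamma$, and consider

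$$P(h)=\varepsilon h+(1-\varepsilon)\tanh(h_1)e_1,\qquad R(h)=\varepsilon h+(\varepsilon^{1+1/k}-\varepsilon)\tanh(h_1)e_1.$$

Given $t\ge0$, put $N=\lfloor t/s^2\rfloor$. Use the block $R^{kN}\circ P^N$ if $\varepsilon<1$, and $P^N\circ R^{kN}$ if $\varepsilon>1$. Its derivative at zero is $\varepsilon^{(k+1)N}I$.

By (S), the copies of $R$ contribute $\mathrm{id}+O(s)$. Along the copies of $P$, the first entry of $S_l$ equals $s$, so

$$\widehat P(z)=z+s^2\,\tfrac{\varepsilon-1}3z_1^3e_1+O(s^4).$$

By convergence of Euler's method, the block realizes the time-$t$ map of $\frac{\varepsilon-1}3z_1^3e_1$.

*Case $\varepsilon\le\gamma<|1-\varepsilon|$.* Here $\varepsilon<\frac12$. First apply the layer

$$h\mapsto\varepsilon h-\varepsilon(1-s^2)\tanh(h_1)e_1.$$

At $h=sz$, its first component is $\varepsilon s^3\big(z_1+z_1^3/3+O(s^2)\big)$. Choose $N$ with $s^{2/N}\ge\frac12$. For each $i\ge2$, then apply $N$ copies of the split layer

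$$h\mapsto\varepsilon h-\varepsilon(1-s^{2/N})\tanh(h_i)e_i.$$

The derivative of the whole block at zero is $s^2\varepsilon^{1+(n-1)N}I$. By (S), the block realizes $z+\frac13z_1^3e_1$. Conjugating by dilations realizes $z+tz_1^3e_1$ for all $t>0$. By Lemma 4.2(b), $z_1^3e_1\in\mathcal V$.

In both cases, conjugation by a translation gives $\varsigma(z_1+t)^3e_1\in\mathcal V$ for all $t\in\mathbb R$. Subtract the affine part, divide by $3|t|$, and let $t\to\pm\infty$. By Lemma 4.2(c), both fields $\pm z_1^2e_1$ lie in $\mathcal V$. ∎

## 5 Examples

We evaluate the thresholds in three settings.

**Fixed channel ratio.** Let $r=\gamma/\varepsilon=\alpha\omega\tilde\omega<1$. By (2.2), the tunnel can be closed exactly when

$$\frac{1-r}{(1+r)^2}\le\varepsilon\le\frac{1+r}{(1-r)^2}.$$

For instance, take $\varepsilon=\delta$ and $\omega\tilde\omega=\frac13$. All these architectures have $\alpha=1$ and lie in the skip-dominant regime of [11]. Their behavior nevertheless differs:

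| $\varepsilon=\delta$ | Error on the circle problem | $L^p$-universal | Approximates all flows |
|---|---|---|---|
| outside $[\frac38,3]$ | bounded away from $0$ | no | no |
| in $[\frac38,\frac34)\cup(\frac32,3]$ | arbitrarily small | yes | no |
| in $[\frac34,\frac32]$ | arbitrarily small | yes | yes |

**Uniform contractions.** For $\varepsilon\le1$ we have $\gamma_1=(a-a^2)/2\le\frac18$, with equality at $\varepsilon=\frac38$. Thus $\frac18$ is the smallest value of $\gamma$ that gives $L^p$ universality for all $\varepsilon\in(0,1]$. At $(\varepsilon,\gamma)=(\frac38,\frac18)$, every layer at least halves all distances, and the networks are still $L^p$-universal.

**Nearly standard ResNets.** As $\varepsilon\to1$,

$$\gamma_1=\tfrac13|1-\varepsilon|+O(|1-\varepsilon|^2),\qquad\gamma_2=|1-\varepsilon|.$$

To close the tunnel, the residual branch needs only about one third of the strength required to cancel the deviation of the skip channel from the identity.

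## 6 Conclusion

For narrow tanh ResNets with bounded hidden weights, we determined all parameter values at which depth can close the tunnel, including the boundary cases. Below the resonance, the networks of all depths form a precompact family up to affine changes of input and output, and the topological obstruction becomes a positive error in measure. From the resonance on, two neurons per layer generate a quadratic shear, which suffices for $L^p$ universality. A second threshold governs arbitrary changes of volume.

These results concern expressivity only. The constant in Theorem 3.4 comes from compactness and is not explicit. The constructions use great depth and small hidden states, and we make no claim that training finds them. The optimal error at a given depth between the two thresholds remains open.

## A Realizable Maps and Vector Fields

This appendix proves Lemmas 4.2 and 4.4.

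### A.1 Proof of Lemma 4.2

(a) Consider a composition of two realizable maps. If $\varepsilon\le1$, use the first block with parameter $s$ and the second with parameter equal to the first block's $s_{\rm out}$. If $\varepsilon>1$, use the second block with parameter $s$ and the first with parameter equal to the second block's $s_{\rm in}$. The intermediate scales agree, and both parameters tend to zero with $s$.

For limits, exhaust the domain by compact sets $K_k$. Choose a realizable map within $1/k$ of the limit on $K_k$. Then choose $s_k\downarrow0$ such that its rescaled blocks are within $1/k$ of it on $K_k$ for all $s\le s_k$. Use these blocks for $s_{k+1}<s\le s_k$.

For $|t|\le\gamma/\varepsilon$, the layer $\varepsilon h+\varepsilon t\tanh(h_j)e_i$ realizes $z+tz_je_i$, with $s_{\rm out}=\varepsilon s_{\rm in}$. Products of these maps include all elementary transvections and all positive diagonal matrices, hence all matrices with positive determinant. The layer $\varepsilon h+s_{\rm out}v$ is admissible for small $s$ and realizes translation by $v$.

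(b) By convergence of consistent one-step methods, the iterates $(T_{t/k})^k$ converge to the time-$t$ map of $X$, uniformly on compact subsets of its domain. Now apply (a).

(c) Positive multiples, affine fields and conjugations are covered by (a). Limits follow from (a) and continuous dependence of flows on the field. For sums and brackets, write $X^t$ for the flow of $X$ and set $[X,Y]=DY\,X-DX\,Y$. Apply (b) to

$$X^t\circ Y^t=\mathrm{id}+t(X+Y)+o(t),$$

$$Y^{-\sqrt t}\circ X^{-\sqrt t}\circ Y^{\sqrt t}\circ X^{\sqrt t}=\mathrm{id}+t[X,Y]+o(t).\qquad∎$$

### A.2 Proof of Lemma 4.4

The Lie algebra $\mathcal L$ contains $X=[z_1^2e_2,\,z_2e_1]=z_1^2e_1-2z_1z_2e_2$. Since

$$[X,\,z_1^ke_2]=(k+2)z_1^{k+1}e_2,$$

it contains $z_1^ke_2$ for all $k$. By linear conjugation, it contains $\langle\xi,z\rangle^kv$ whenever $\langle\xi,v\rangle=0$. Here the conjugating matrix can be given positive determinant by replacing $v$ with $-v$.

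These fields span the divergence-free homogeneous fields of degree $k\ge1$. Indeed, every linear functional on homogeneous fields of degree $k$ has the form $Y\mapsto\sum_iP_i(\partial)Y_i$, with homogeneous polynomials $P_i$ of degree $k$. Its value on $\langle\xi,z\rangle^kv$ is $k!\langle P(\xi),v\rangle$. If this vanishes whenever $v\perp\xi$, then $\xi_iP_j=\xi_jP_i$ for all $i,j$. Hence $P(\xi)=R(\xi)\xi$ for a polynomial $R$. The functional is then $R(\partial)\operatorname{div}$, which vanishes on all divergence-free fields. So $\mathcal L$ contains every divergence-free polynomial field.

Let $\varphi$ be a smooth diffeomorphism with Jacobian determinant $1$. After composing with an affine map, assume $\varphi(0)=0$ and $D\varphi(0)=I$. The smooth isotopy $\varphi_t(z)=\varphi(tz)/t$, with $\varphi_0=\mathrm{id}$, has a divergence-free velocity field. On a large cube, approximate this field by one that is piecewise constant in time and polynomial in space, in the spatial $C^1$ norm. For each polynomial piece $Y$, subtract

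$$e_1\int_0^{z_1}\operatorname{div}Y(t,z_2,\dots,z_n)\,dt.$$

This correction is uniformly small on the cube and makes $Y$ divergence-free. By Gronwall's inequality and Lemma 4.2(a), $\varphi$ is realizable.

Finally, suppose also that $z_1^2e_1\in\mathcal L$. The vector space $\{\operatorname{div}Y:Y\in\mathcal L\}$ contains $1$ and $z_1$. By Lemma 4.2(c), it is invariant under composition with polynomial shears and with matrices of determinant $1$. It therefore contains $z_1+z_2^k$, hence $z_2^k$, and hence all powers of linear forms. These span all polynomials. Since $\mathcal L$ already contains the divergence-free polynomial fields, it contains every polynomial field. Approximating the vector field of a flow map by piecewise constant polynomial fields now shows that every flow map is realizable. ∎
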